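# The Sample Complexity of a Memoryless Top-Level Decision over Option-Observation Initiation Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Option-Observation Initiation Sets (OOIs) let the previous option restrict which option may start next, while hiding it from the top-level policy. With $m$ options, that policy has $m$ parameters per observation instead of $m^2$. We ask whether it also needs fewer samples. We study one top-level decision, with fixed options and OOIs, a known distribution of the previous option, and returns in $[0,1]$.

For large $m$ and small $\varepsilon$, learning a memoryless policy within $\varepsilon$ of the best one takes $\Theta(m^2/\varepsilon^2)$ episodes in the worst case. The lower bound holds even if the learner can reset the previous option, and some memoryless policy is optimal up to any fixed fraction of $\varepsilon$. An agent that *does* observe the previous option reaches the same value without resets in $\tilde O(m^{3/2}/\varepsilon^2)$ episodes for all OOIs, given unlimited computation. On the OOIs of our lower bound it needs only $\tilde O(m/\varepsilon^2)$. Finally, if a memoryless policy is exactly optimal and resets are available, an $\varepsilon$-optimal one can be learned in $\tilde O(m/\varepsilon^2)$ episodes, which is tight up to logarithms.

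## 1 Introduction

A hierarchical agent in a partially observable environment needs some memory, and it has to learn how to use that memory from limited experience. Steckelmacher et al. (2018) provide memory through the initiation sets of options (Sutton, Precup, and Singh 1999). Their OOIs make the available options depend on the one that has just terminated, and they prove that this suffices to represent every Finite State Controller. Their top-level policy is deliberately not shown the previous option. Its input therefore stays small, and their theorem shows that no expressiveness is lost. Their evidence for sample efficiency is experimental, and the statistical effect of this design choice is left open.

Existing theory does not settle it. A top-level decision is a contextual bandit whose context is the previous option. General algorithms for a policy class $\mathcal P$ need about $m\log|\mathcal P|/\varepsilon^2$ samples (Auer et al. 2002; Agarwal et al. 2014; Li et al. 2022), which is about $m^2/\varepsilon^2$ here. The quadratic lower bound of Li et al. concerns the class of *all* maps from contexts to actions. For memoryless policies, ordinary bandits give only $\Omega(m/\varepsilon^2)$ (Mannor and Tsitsiklis 2004).

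Sleeping bandits have the same benchmark as ours, the best ranking of the arms (Kleinberg, Niculescu-Mizil, and Sharma 2010; Gaillard, Saha, and Dan 2023). Their linear rates assume that the reward of an arm does not depend on the available set, whereas the previous option matters precisely because it carries information about the hidden state. The $\Omega(m\sqrt T)$ regret bound of Kleinberg et al. uses an adversarial sequence of available sets, whereas OOIs give $m$ fixed sets, known in advance. Recent improvements for bandit feedback assume sparse rewards (Erez et al. 2026) or a single correct label (Hanneke et al. 2026).

In this paper, we close the gap between $m$ and $m^2$ for a single top-level decision, in the model of Section 2, by:

1. Proving that the best memoryless policy takes $\Theta(m^2/\varepsilon^2)$ episodes to learn in the worst case, even with resets and nearly perfect OOIs (Section 3);
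2. Showing that a policy that observes the previous option can match it after $\tilde O(m^{3/2}/\varepsilon^2)$ episodes without resets, and after $\tilde O(m/\varepsilon^2)$ episodes on the OOIs of the lower bound (Section 4.2);
3. Showing that $\tilde O(m/\varepsilon^2)$ episodes with resets suffice when a memoryless policy is exactly optimal (Section 4.3).

Hiding the previous option can therefore multiply the number of episodes by almost $m$. In contrast to the faster rates cited above, our upper bounds allow dense, noisy, context-dependent returns and any number of optimal options per context.

### 1.1 Motivating Example

In the gathering task of Steckelmacher et al., a robot returns to a root location that always looks the same, and must decide where to go next. Suppose that it can arrive by three options, after which the OOIs allow $\{A,B\}$, $\{B,C\}$ and $\{C,A\}$ respectively.

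If the best continuations are $A$, $B$ and $A$, then the preference $A\succ B\succ C$ is optimal, and the robot need not know how it arrived. If they are $A$, $B$ and $C$, then no preference is optimal, and the robot must find the cheapest compromise.

In both cases the return of $B$ may be high after one arrival and low after another, so experience cannot simply be pooled. With $m$ options there are up to $m^2$ unknown returns. We show that, with resets, almost all of them can be ignored in the first case, while in the second case a constant fraction may have to be measured.

## 2 Background

This section recalls OOIs, then defines the decision problem, the policies and the learners.

### 2.1 Options and OOIs

An option consists of a policy, a termination function and an initiation set. Let $O$ be a fixed set of $m\ge2$ options and $\Omega$ the set of observations. With OOIs, the initiation set of option $a$ is a set $I_a\subseteq\Omega\times(O\cup\{\emptyset\})$. When option $i$ terminates at observation $x$, the next option must belong to
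$$S_i=\{a\in O:(x,i)\in I_a\}.$$
We fix $x$, assume that every $S_i$ is nonempty, and call $i$ the *context*.

### 2.2 Junctions

A *junction* consists of the sets $S_i$, a distribution $p$ over contexts, and for each $a\in S_i$ a return distribution on $[0,1]$ with mean $Q(i,a)$. In an episode, a context $i\sim p$ is drawn, an option $a\in S_i$ is executed, and an independent return is observed.

Every junction is a POMDP with OOIs. The first observation reveals a hidden state $i$ and allows only option $i$. That option terminates at the uninformative observation $x$. The next option performs an action of its own, which ends the episode.

A *table* is a policy that observes the previous option, that is, a map $\tau$ with $\tau(i)\in S_i$. We write
$$V(\tau)=\sum_i p_i\,Q(i,\tau(i)),\qquad v_i=\max_{a\in S_i}Q(i,a),\qquad V^*=\sum_ip_iv_i .$$

### 2.3 Memoryless Policies and Rankings

The top-level policy of Steckelmacher et al. computes weights $\mu(a)>0$ from $x$ alone, masks them and renormalizes. It selects $a\in S_i$ with probability $\mu(a)/\sum_{b\in S_i}\mu(b)$.

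A *ranking* $\sigma$ is a linear order on $O$. It selects the first element of $S_i$, written $\sigma(i)$. Sorting independent exponential variables of rates $\mu(a)$ gives a random ranking with the same choice probabilities as $\mu$. Conversely, rapidly decreasing weights approximate any ranking arbitrarily well.

We therefore call any distribution over rankings a *memoryless policy*, and put $V_{\rm mem}=\max_\sigma V(\sigma)$. The *design error* of the OOIs is $V^*-V_{\rm mem}$. The OOIs are *exact* if it is zero.

### 2.4 Learners

A learner knows $p$ and the sets $S_i$, but not the returns. It runs episodes adaptively within a fixed budget and then outputs a policy. While learning, it may use all its experience, including the contexts. A learner *with resets* may also choose the context of each episode.

The notation $\tilde O$ hides factors polylogarithmic in $m$, $1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability.

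## 3 The Cost of a Memoryless Top-Level Policy

We first prove the lower bound, then show that it is tight up to a constant factor.

### 3.1 Nearly Exact OOIs Can Require Quadratically Many Episodes

The construction has $\Theta(m)$ *fallback* options, available in every context. Each fallback performs poorly in some contexts. A ranking can avoid these contexts by placing *selector* options first, but it pays for every selector so placed. For just one fallback, few selectors suffice. Recognizing that fallback requires $\Omega(m)$ of its returns to be measured.

Hiding a solution in locally independent linear constraints follows Bogdanov, Obata, and Trevisan (2002). Pairwise independent gadgets are familiar from hardness of approximation (Austrin and Mossel 2009). Our construction makes $\Theta(m)$ such instances share the same $m$ contexts and options.

**Theorem 1.** *For every $\alpha\ge1$ there is $c>0$ such that, for every $m\ge1/c$, there are OOIs on $m$ options and a distribution $p$ with the following property. Let $0<\varepsilon\le c$. Suppose that a learner with resets and budget $T$ outputs, with probability at least $2/3$, a memoryless policy of value at least $V^*-\varepsilon$, whenever the returns are Bernoulli and the design error is at most $\varepsilon/\alpha$. Then $T\ge c\,m^2/\varepsilon^2$.*

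*Proof.* Fix a prime $q>10\alpha$ and set
$$d=q+1,\qquad \kappa=\tfrac12\Big(1-\frac{10\alpha}{q}\Big)^{d},\qquad D=\lceil q/\kappa^2\rceil,\qquad n=\Big\lfloor \frac{m}{q+Dq^d}\Big\rfloor,\qquad M=Dn.$$
We take $c$ small enough that $n\ge10$. Consider the linear code
$$C=\big\{\big((r+tr')_{t\in\mathbb F_q},\ r'\big): r,r'\in\mathbb F_q\big\}\subseteq\mathbb F_q^d .$$
It has $q^2$ words. Every word has a zero coordinate, and any two coordinates take all $q^2$ pairs of values on $C$.

**The OOIs.** We use $M$ *clauses* $e=(e_1,\dots,e_d)\in[n]^d$, chosen below. The elements of $[n]$ are called variables. Among the options we designate $nq$ selectors $(u,t)\in[n]\times\mathbb F_q$ and $n$ fallbacks $f_1,\dots,f_n$. Every context allows every fallback. Two kinds of context also allow selectors:

- For each selector, a *guard* allows that selector.
- For each clause $e$ and each $y\in\mathbb F_q^d$, a *test* $(e,y)$ allows $(e_1,y_1),\dots,(e_d,y_d)$.

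There are $N=n(q+Dq^d)\le m$ guards and tests, and $p$ is uniform on them.

**The returns.** The unknown data are cosets $s_{j,e}\in\mathbb F_q^d/C$, one for each fallback $f_j$ and clause $e$. All returns are Bernoulli with mean $1/2$, with two exceptions:

- A selector in its guard has mean $1/2-\kappa qD\Delta$.
- The fallback $f_j$ in a test $(e,y)$ with $y\in s_{j,e}$ has mean $1/2-\Delta$.

Thus $V^*=1/2$. Put $\Lambda=\Delta q^2M/N$, and choose $\Delta$ so that $\varepsilon=\alpha\Lambda\kappa/q$. The ratio $\Delta/\varepsilon$ depends only on $\alpha$, so all means lie in $[0,1]$ when $c$ is small.

Consider a ranking $\sigma$ whose first fallback is $f_j$. Let $B$ be the set of selectors that precede $f_j$, and let $\beta=|B|/(nq)$. Among the $q^2M$ tests $(e,y)$ with $y\in s_{j,e}$, let $\varphi_j(B)$ be the fraction that allow no member of $B$. Adding the losses in guards and tests gives
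$$V^*-V(\sigma)=\Lambda\big(\kappa\beta+\varphi_j(B)\big).\tag{1}$$

Under the prior $P_0$, all cosets are independent and uniform. The prior $P_j$ differs only for fallback $f_j$: we draw $\xi\in\mathbb F_q^n$ uniformly and set
$$s_{j,e}=(\xi_{e_1},\dots,\xi_{e_d})+C\quad\text{for all }e.$$
Every word of $C$ has a zero coordinate, so $B=\{(u,\xi_u):u\in[n]\}$ has $\varphi_j(B)=0$ and $\beta=1/q$. By (1), every junction drawn from $P_j$ has design error at most $\varepsilon/\alpha$.

**Choosing the clauses.** Draw all entries of all clauses independently and uniformly from $[n]$. We need two properties.

*(a) For some $\gamma>0$ depending only on $\alpha$, every nonempty set of at most $\gamma n$ clauses contains a clause with at least $d-2$ entries whose variables occur only once in the set.*

Expose the $dh$ entries of $h\le n/d$ clauses in order. Each repeats an earlier variable with conditional probability at most $dh/n$. The probability that some $h$ clauses contain more than $5h/4$ repeats is therefore at most
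$$\Big(\frac{3M}{h}\Big)^h2^{dh}\Big(\frac{dh}{n}\Big)^{5h/4}=\Big[3D\,2^dd^{5/4}(h/n)^{1/4}\Big]^h .$$
For small enough $\gamma\le 1/d$, this is at most $10^{-h}$ whenever $h\le\gamma n$. If there are at most $5h/4$ repeats, then at most $5h/2$ entries carry a variable that occurs more than once, so some clause has at most two such entries. Hence (a) holds with probability at least $8/9$.

*(b) With probability at least $49/50$ under $P_0$, we have $\varphi_j(B)\ge(1-\beta)^d-\kappa$ for all $j$ and $B$.*

When both clauses and cosets are random, $\varphi_j(B)$ is an average of $M$ independent variables in $[0,1]$. Each has mean $(1-\beta)^d$, because a uniform element of a uniform coset is uniform in $\mathbb F_q^d$. By Hoeffding's inequality, the bound fails for some $j$ and $B$ with probability at most $n2^{nq}\exp(-2\kappa^2M)\le1/100$. By Markov's inequality, the clauses satisfy (b) with probability at least $1/2$.

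We fix clauses that satisfy both properties. They do not depend on $\varepsilon$.

**The learner must identify $j$.** The inequality in (b) implies $\kappa\beta+\varphi_j(B)\ge10\alpha\kappa/q$. Indeed, either $\beta\ge10\alpha/q$, or $\varphi_j(B)\ge2\kappa-\kappa=\kappa$.

Under $P_j$, the cosets of the other fallbacks have the same law as under $P_0$. So, with probability at least $49/50$, every ranking whose first fallback is not $f_j$ loses at least $10\varepsilon$. On that event, a memoryless policy that loses at most $\varepsilon$ gives such rankings probability at most $1/10$.

Draw a ranking from the learner's output, and let $\hat\jmath$ be the index of its first fallback. Then
$$P_j(\hat\jmath=j)\ge\Big(\frac23-\frac1{50}\Big)\frac9{10}\ge\frac12 .\tag{2}$$

**From episodes to lookups.** We simulate the learner by an algorithm that looks up few cosets. Put
$$\zeta=\frac{\gamma}{10D},\qquad c_1=\frac{\zeta^2}{2q^{2d}},\qquad L=\lfloor c_1/\Delta^2\rfloor .$$
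For a pair $(j,e)$, consider the array of the first $L$ returns of $f_j$ in each test $(e,y)$. Let $F_s$ be its law when $s_{j,e}=s$, and let $F$ be the law of an array of fair bits.

We have ${\rm KL}(F_s\|F)\le4q^2L\Delta^2$, so Pinsker's inequality gives ${\rm TV}(F_s,F)\le q\Delta\sqrt{2L}$. There are $q^{d-2}$ cosets. Summing over arrays $X$, we get
$$\sum_X\min_sF_s(X)\ge1-\sum_s{\rm TV}(F_s,F)\ge1-\zeta .$$
We can therefore write $F_s=(1-\zeta)G+\zeta G_s$ for distributions $G_s$ and $G$, where $G$ does not depend on $s$.

For each pair $(j,e)$, the simulator looks up $s=s_{j,e}$ with probability $\zeta$ and draws the array from $G_s$. Otherwise it draws the array from $G$. It answers the learner from these arrays. If the learner spends more than $L$ episodes on the pair, the simulator looks up $s_{j,e}$ and generates any further returns itself. All other returns have known laws.

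This simulation is exact for every choice of cosets. If $R_j$ denotes the number of cosets of $f_j$ that are looked up, then
$$\mathbb E\sum_jR_j\le\zeta nM+\frac{T}{L+1}\le\frac{\gamma n^2}{10}+\frac{T\Delta^2}{c_1}.\tag{3}$$

**Few lookups reveal nothing.** Under $P_j$, any family of at most $\gamma n$ cosets $s_{j,e}$ is independent and uniform. To see this, take the clause given by (a), and condition on all values $\xi_u$ except those of its $d-2$ unshared variables. Since $C$ takes all pairs of values on the other two coordinates, the free values map onto $\mathbb F_q^d/C$ by an affine surjection. This coset is therefore uniform and independent of the rest of the family. Induction proves the claim.

It follows that every transcript of the simulator with $R_j\le\gamma n$ is equally likely under $P_j$ and $P_0$. Hence
$$P_j(\hat\jmath=j)\le P_0(\hat\jmath=j)+P_0(R_j>\gamma n).$$
Averaging over $j$, and using (2), (3) and Markov's inequality, gives
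$$\frac12\le\frac1n+\frac1{10}+\frac{T\Delta^2}{c_1\gamma n^2}.$$
Thus $T\ge0.3\,c_1\gamma n^2/\Delta^2$, which is at least $c\,m^2/\varepsilon^2$ for small enough $c$. ∎

In these junctions, an optimal table can be written down without any data: take a selector in a test and a fallback in a guard. The whole cost comes from hiding the previous option.

### 3.2 The Quadratic Bound Is Tight

There are $m!$ rankings, but they define far fewer policies. The count below is the standard description of the vertices of a sum of simplices by lattice points (see Postnikov 2009).

**Theorem 2.** *For large $m$ and small $\varepsilon$, the worst-case number of episodes needed to output, with probability $2/3$, a memoryless policy of value at least $V_{\rm mem}-\varepsilon$ is $\Theta(m^2/\varepsilon^2)$, with or without resets.*

*Proof.* The lower bound is Theorem 1 with $\alpha=2$ and accuracy $2\varepsilon$.

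For the upper bound, suppose that $\sigma$ and $\sigma'$ select each option in the same number of contexts. Let ${\rm pos}$ denote position in $\sigma$. Then $\sum_i{\rm pos}(\sigma(i))=\sum_i{\rm pos}(\sigma'(i))$. Each term on the left is at most the corresponding term on the right, so $\sigma(i)=\sigma'(i)$ for all $i$. Rankings therefore define at most $\binom{2m-1}{m}\le4^m$ policies.

In each episode, execute a uniform option $a\in S_i$ and observe the return $r$. The variable $|S_i|\,r\,\mathbf 1[a=\sigma(i)]$ lies in $[0,m]$, has mean $V(\sigma)$, and has variance at most $m$. By Bernstein's inequality and a union bound, $O(m^2/\varepsilon^2)$ episodes estimate all these values within $\varepsilon/2$ with probability $2/3$. Output the ranking with the best estimate. ∎

## 4 Learning Algorithms

There are two ways around Theorem 1: allow the output to observe the previous option, or require the OOIs to be exact. Both rely on the lemma of Section 4.1, and on three conventions.

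*Failure events.* Each algorithm depends on polynomially many random events. We give each a failure probability $\delta'$ small enough for a union bound, which costs only logarithmic factors. An algorithm halts if it exceeds its budget.

*Estimates.* Let $Q_\Delta(i,a)$ be the average of $\tilde O(\Delta^{-2})$ returns of $(i,a)$, minus $\Delta/2$. By Hoeffding's inequality, with high probability,
$$Q(i,a)-\Delta\le Q_\Delta(i,a)\le Q(i,a)\quad\text{for all }i\text{ and }a\in S_i.$$
We regard these estimates as drawn in advance, and condition on them. The episodes behind an entry are run only when the algorithm first *reads* it.

*Scales.* Let $J=\lceil\log_2(4/\varepsilon)\rceil$. For a target $g\ge\varepsilon/2$, the *scales* are the pairs $(\Delta,\rho)$ with $\Delta\in\{2^{-1},\dots,2^{-J}\}$ and $\rho=g/(2J\Delta)$. If a random variable $X\in[0,1]$ satisfies $\Pr(X>\Delta)\le\rho$ at every scale, then
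$$\mathbb EX\le2^{-J}+\sum_{k=1}^J2^{-k}\Pr(X>2^{-k})\le g.\tag{4}$$
Scales with $\rho\ge1$ impose no condition and are skipped.

### 4.1 Sketching a Ranking

For a ranking $\pi$, let $L_{\pi,\ell}(i)$ be the *list* of the first $\ell$ elements of $S_i$, or all of $S_i$ if it has fewer. We show that about $z\log m$ bits of information on a ranking locate its choices within lists of length about $m/z$. The symmetry argument is in the style of the sampling lemmas of Clarkson (1995).

**Lemma 3.** *For every integer $z\ge1$ there is a set $\Pi_z$ of at most $m^{2z}$ rankings, depending only on the OOIs, with the following property. Given a ranking $\sigma$ and $z$ independent contexts from any distribution $\nu$, one can compute $\pi\in\Pi_z$ in polynomial time such that, for all $\ell\ge1$,*
$$\mathbb E\ \nu\{i:\sigma(i)\notin L_{\pi,\ell}(i)\}\le\frac m{z\ell}.$$

*Proof.* Let $t(i)$ be the position of $\sigma(i)$ in $\sigma$, and let $i_1,\dots,i_z$ be the sample. For an option $b$, put
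$$h(b)=\max\{t(i_k):b\in S_{i_k}\},$$
with $h(b)=0$ if no sampled context allows $b$. Then $h(b)$ is at most the position of $b$ in $\sigma$, with equality exactly when $b=\sigma(i_k)$ for some $k$.

Let $\pi$ sort the options by increasing $h$. Among options with the same positive value of $h$, it puts first the one whose position in $\sigma$ equals that value. Other ties are broken by index. The ranking $\pi$ is determined by the $z$ pairs $(i_k,\sigma(i_k))$ listed by increasing $t$. At most $m^{2z}$ rankings arise in this way, and they form $\Pi_z$.

Draw one more context $i\sim\nu$, and suppose that $b\in S_i$ precedes $a=\sigma(i)$ in $\pi$. Then $h(b)\le h(a)\le t(i)$. If both were equalities, the tie rule would put $a$ first. So $h(b)<t(i)$. In other words, among those of the $z+1$ draws that allow $b$, the last draw has strictly the largest $t$.

For a fixed $b$, at most one draw can have this property. By symmetry, it is the last draw with probability at most $1/(z+1)$. The expected number of elements of $S_i$ that precede $\sigma(i)$ in $\pi$ is thus at most $m/(z+1)$. Markov's inequality completes the proof. ∎

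### 4.2 Observing the Previous Option Beats the Quadratic Bound

Choosing among the sketches in $\Pi_z$ costs about $mz$ reads, and searching the resulting lists costs about $m^2/z$. We balance the two at $z\approx\sqrt m$. Without resets, the learner cannot concentrate its episodes on a few contexts. We therefore interleave the two activities by weight doubling (Littlestone and Warmuth 1994; Clarkson 1995).

**Theorem 4.** *There is a learner without resets that, on every junction, uses $\tilde O(m^{3/2}/\varepsilon^2)$ episodes and outputs a table $\tau$ with $V(\tau)\ge V_{\rm mem}-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $\sigma^*$ be a best ranking. The learner keeps a table $\tau$ and lower bounds $\theta_i\le Q(i,\tau(i))$, which start at zero and only increase. Put $\Phi=\sum_ip_i\theta_i$.

It runs phases with targets $g=1/2,1/4,\dots$, ending with the first $g\le\varepsilon$. We show that a phase that starts with $V_{\rm mem}-\Phi\le2g$ ends with $V_{\rm mem}-\Phi\le g$. Since $V(\tau)\ge\Phi$, this proves correctness.

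A phase treats its scales one after another. At scale $(\Delta,\rho)$, the goal is to make one of the following true:
$$\text{(i)}\ \ p\{i:Q(i,\sigma^*(i))>\theta_i+\Delta\}\le\rho,\qquad\qquad\text{(ii)}\ \ V_{\rm mem}-\Phi\le g.$$
Each remains true once it holds. If (i) holds at every scale, then (ii) follows from (4), applied to the positive part of $Q(i,\sigma^*(i))-\theta_i$.

**The procedure at one scale.** Set
$$z=\lceil\sqrt m\rceil,\qquad\Pi=\Pi_z,\qquad\ell=\lceil4m/(z\rho)\rceil,\qquad n=\lceil4m/\rho\rceil .$$
By Lemma 3, some $\pi^*\in\Pi$ satisfies
$$p\{i:\sigma^*(i)\notin L_{\pi^*,\ell}(i)\}\le\rho/4.\tag{5}$$
Call $i$ *frequent* if $p_i\ge1/n$. The other contexts have total mass at most $\rho/4$. Call $(i,a)$ *improving* if $i$ is frequent, $a\in S_i$ and $Q_{\Delta/2}(i,a)\ge\theta_i+\Delta/2$.

Give each $\pi\in\Pi$ weight $1$, and run $R=\lceil4\ln|\Pi|+100J\ell\rceil$ rounds of the following steps.

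1. Generate $n$ independent pairs $(i,a)$, with $i\sim p$ and $a$ uniform in $O$. Read those with $i$ frequent and $a\in S_i$. A ranking $\pi$ is *hit* if one of these pairs is improving and has $a\in L_{\pi,\ell}(i)$.
2. Draw $\pi$ in proportion to the weights. For each frequent $i$, choose a uniform position in $\{1,\dots,\ell\}$, and read $(i,a)$ for the option $a$ at that position of $L_{\pi,\ell}(i)$, if there is one. If $(i,a)$ is improving, set $\tau(i)=a$ and $\theta_i=Q_{\Delta/2}(i,a)$.
3. Double the weight of every ranking hit in step 1.

**One round.** Condition on the past, and define at the start of the round
$$y(\pi)=\sum_ip_i\,\big|\{a\in L_{\pi,\ell}(i):(i,a)\text{ is improving}\}\big| .$$
Each pair in step 1 hits $\pi$ with probability $y(\pi)/m$. Since $n\le5m/\rho$,
$$\Pr(\pi\text{ is hit})\le\frac5\rho\min\{y(\pi),\rho\}.\tag{6}$$
If (i) fails, then (5) gives $y(\pi^*)\ge\rho-\rho/4-\rho/4=\rho/2$. In that case $\pi^*$ is hit with probability at least $1-e^{-2}$, so the logarithm of its weight grows by at least $1/2$ in expectation.

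Let $U$ be the mass of the contexts updated in step 2. Then $\Phi$ grows by at least $\Delta U/2$, and $\mathbb E[U\mid\pi]=y(\pi)/\ell$. We claim that
$$\mathbb E[\min\{U,\rho\}\mid\pi]\ge\min\{y(\pi),\rho\}/\ell.\tag{7}$$
Let $\bar U$ be the mass of the contexts whose list contains an improving option. Then $U\le\bar U\le y(\pi)$. If $\bar U\le\rho$, the minimum on the left is $U$. Otherwise it is at least $\rho U/\bar U$, whose mean is at least $\rho/\ell$. This proves (7).

Let $W$ be the total weight. The increase of $\ln W$ is at most the weighted fraction of rankings that are hit. By (6) and (7), its expectation is at most $(5\ell/\rho)\,\mathbb E\min\{U,\rho\}$.

**All rounds.** Let $R'\le R$ be the number of rounds that start with both (i) and (ii) false. These rounds form an initial segment, and whether a round belongs to it is determined before that round begins.

The first $R'-1$ rounds raise $\Phi$ by less than $g$, since (ii) is still false afterwards. So the sum of $\min\{U,\rho\}$ over the first $R'$ rounds is at most $2g/\Delta+\rho\le5J\rho$. The weight of $\pi^*$ never exceeds $W$. Summing the conditional expectations above gives
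$$\tfrac12\,\mathbb ER'\le\ln|\Pi|+25J\ell\le R/4 .$$
With probability at least $1/2$, therefore, $R'<R$ and the goal is reached. Repeating the procedure $\lceil\log_2(1/\delta')\rceil$ times, with fresh weights, reaches it with probability $1-\delta'$.

**Episodes.** A frequent context has $np_i\ge1$. By Chernoff bounds, a round requests $\tilde O(np_i)$ reads in context $i$, and $\tilde O(n/\Delta^2)$ episodes visit all frequent contexts often enough to serve these requests. Episodes in a context with no pending read are ignored. The cost of a scale is
$$\tilde O\Big(\big(\ln|\Pi|+\ell\big)\frac{m}{\rho\Delta^2}\Big).\tag{8}$$
Here $\ln|\Pi|+\ell=\tilde O(\sqrt m/\rho)$ and $\rho\Delta\ge\varepsilon/(4J)$, so (8) is $\tilde O(m^{3/2}/\varepsilon^2)$. There are at most $J$ phases, each with at most $J$ scales. ∎

This learner enumerates $\Pi_z$, so it does not run in polynomial time. On the OOIs of our lower bound, a much smaller set of rankings is enough.

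**Corollary 5.** *Fix the OOIs and the distribution $p$ of Theorem 1 with $\alpha=2$, and let $\varepsilon$ be small. In the worst case over returns, reaching value $V_{\rm mem}-\varepsilon$ with probability $2/3$ takes $\Omega(m^2/\varepsilon^2)$ episodes for a memoryless policy, even with resets. It takes $\tilde O(m/\varepsilon^2)$ episodes for a table, without resets.*

*Proof.* The lower bound follows as in Theorem 2. For the upper bound, the proof of Theorem 4 needs only (5) from $\Pi$ and $\ell$. Let $\pi_j$ rank all selectors first and $f_j$ next. Take $\Pi$ to be the set of these rankings, and $\ell=q+2$. If $f_j$ is the first fallback of $\sigma^*$, then $\sigma^*(i)\in L_{\pi_j,\ell}(i)$ for all $i$. So (5) holds, and (8) becomes $\tilde O(m/\varepsilon^2)$. ∎

### 4.3 Exact OOIs Need Nearly Linearly Many Episodes with Resets

When the OOIs are exact, a good ranking can be built from the top, as Rivest (1987) builds decision lists. Testing every option afresh at every position would take $m^2$ tests. The next lemma tests each option only logarithmically often.

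**Lemma 6.** *Let $\nu$ be a known distribution over contexts. Suppose that for each $i$ and $a\in S_i$ we can draw independent costs in $[-1,1]$ with mean $c(i,a)$, and that some ranking $\sigma^*$ has $c(i,\sigma^*(i))\le0$ whenever $\nu_i>0$. Then $\tilde O(m/\rho^2)$ draws and polynomial time suffice to find, with probability $1-\delta'$, a ranking $\sigma$ with $\sum_i\nu_i\,c(i,\sigma(i))\le\rho$.*

*Proof.* Put $\eta=\rho/3$, and place the options one at a time. For an unplaced option $a$, let $U_a$ be the set of contexts that allow $a$ and no placed option. These are the contexts that $a$ would receive if it were placed next.

While $\nu(U_a)>\eta/m$, option $a$ keeps a batch of $\tilde O(\eta^{-2})$ samples. Each sample is a context drawn from $\nu$ conditioned on $U_a$, together with a cost of $a$ in that context. Let $U_a^0$ be the value of $U_a$ when the batch was drawn. The batch is renewed whenever $\nu(U_a)<\nu(U_a^0)/2$. Each option thus uses at most $1+\log_2(m/\eta)$ batches.

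The *estimate* of $a$ is the batch average of
$$\frac{\nu(U_a^0)}{\nu(U_a)}\cdot\mathbf 1[i\in U_a]\cdot\text{cost}\ \in[-2,2].$$
Call $a$ *admissible* if $\nu(U_a)\le\eta/m$ or its estimate is at most $\eta$. At each step, place the admissible option of least index, and stop if there is none.

The batches are reused adaptively, so their accuracy needs an argument. Give each option its own source of randomness. Fix $a$, condition on the other sources, and consider the modified run in which $a$ is never admissible. It produces a fixed sequence of at most $m$ sets $U_a$, and hence fixed renewal times. The real run agrees with it until $a$ is placed.

Along this fixed sequence, each estimate of $a$ is an average of independent bounded variables with mean $\mathbb E_\nu[c(i,a)\mid i\in U_a]$. By Hoeffding's inequality and a union bound over options and steps, all estimates in the real run are within $\eta$ of these means with probability $1-\delta'$.

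On this event the run never stops early. Indeed, let $a$ be the unplaced option that comes first in $\sigma^*$. Every $i\in U_a$ allows only unplaced options, so $\sigma^*(i)=a$, and $a$ is admissible.

The options placed with $\nu(U_a)\le\eta/m$ contribute at most $\eta$ in total to the cost. Every other option has mean cost at most $2\eta$ on the contexts it receives. The total is at most $3\eta=\rho$. ∎

If the optimal values $v_i$ were known, Lemma 6 with cost $v_i$ minus the return would finish the job. They are unknown, and computing all of them directly takes up to $m^2$ reads. We approximate them through progressively shorter lists.

Cascades of lists are used by Hanneke et al. (2026) for bandit classification, where a positive response reveals the correct label. Here a return does not reveal whether an option is optimal, and a good option need not be the one that $\sigma^*$ selects. We therefore fit a new ranking at every stage before compressing it.

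**Theorem 7.** *There is a polynomial-time learner with resets that, on every junction with exact OOIs, uses $\tilde O(m/\varepsilon^2)$ episodes and outputs a ranking of value at least $V^*-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* By exactness, some ranking $\sigma^*$ has $Q(i,\sigma^*(i))=v_i$ whenever $p_i>0$. Take $g=\varepsilon/2$ and fix a scale $(\Delta,\rho)$. We first compute numbers $\theta_i\le v_i$ such that
$$p\{i:v_i-\theta_i>\Delta\}\le\rho.\tag{9}$$

Set
$$K=\lceil\log_2m\rceil,\qquad\Delta'=\frac{\Delta}{K+1},\qquad\rho'=\frac{\rho}{4K},\qquad\ell_k=\Big\lceil\frac{2m}{2^k\rho'}\Big\rceil .$$
We construct rankings $\pi_0,\dots,\pi_K$. Each defines thresholds
$$\theta_i^k=\max\{Q_{\Delta'}(i,a):a\in L_{\pi_k,\ell_k}(i)\}\le v_i ,$$
and evaluating one threshold takes at most $\ell_k$ reads. The ranking $\pi_0$ is arbitrary. Since $\ell_0\ge m$, we have $\theta_i^0\ge v_i-\Delta'$.

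Given $\pi_k$, call a pair $(i,a)$ *poor* if $Q_{\Delta'}(i,a)<\theta_i^k-\Delta'$. On the support of $p$, the ranking $\sigma^*$ selects no poor pair, because
$$Q_{\Delta'}(i,\sigma^*(i))\ge v_i-\Delta'\ge\theta_i^k-\Delta' .$$
Let $z=2^{k+1}$, and proceed as follows.

1. Generate $n=\lceil(2/\rho')(2z\ln m+\ln(1/\delta'))\rceil$ independent contexts from $p$, and evaluate $\theta^k$ on them. Let $\nu$ be their empirical distribution.
2. Apply Lemma 6 to $\nu$, with cost $1$ for poor pairs and $0$ otherwise. Each draw is one read. This gives a ranking $\sigma$ that selects poor pairs on $\nu$-mass at most $\rho'$.
3. Apply Lemma 3 to $\sigma$ and $\nu$ until it gives $\pi_{k+1}\in\Pi_z$ whose lists of length $\ell_{k+1}$ miss $\sigma(i)$ on $\nu$-mass at most $\rho'$. Each attempt succeeds with probability at least $1/2$ and uses no episode.

The list of $\pi_{k+1}$ is then entirely poor on $\nu$-mass at most $2\rho'$. We transfer this bound to $p$. The poor pairs are fixed before the contexts are generated. If the list of some $\pi\in\Pi_z$ is entirely poor on $p$-mass above $4\rho'$, then by a Chernoff bound the corresponding $\nu$-mass is at most $2\rho'$ with probability at most
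$$\exp(-n\rho'/2)\le\delta'm^{-2z}.$$
A union bound over $\Pi_z$ gives, with probability $1-\delta'$,
$$p\{i:\theta_i^{k+1}<\theta_i^k-\Delta'\}\le4\rho' .$$
After $K$ stages, the thresholds $\theta^K$ satisfy (9).

Step 1 takes $n\ell_k=\tilde O(m/\rho^2)$ reads, and so does step 2. Evaluating $\theta^K$ on all contexts takes $m\ell_K=\tilde O(m/\rho)$ reads. The scale therefore costs $\tilde O(m/(\rho\Delta)^2)=\tilde O(m/\varepsilon^2)$ episodes.

Now let $\theta_i$ be the maximum of $0$ and the thresholds found at all scales. By (4) and (9),
$$\sum_ip_i\theta_i\ge V^*-\varepsilon/2 .$$
Apply Lemma 6 once more, with $\nu=p$, accuracy $\varepsilon/2$, and cost equal to $\theta_i$ minus a fresh return of $(i,a)$. Its hypothesis holds because $\theta_i\le v_i$. After $\tilde O(m/\varepsilon^2)$ further episodes, it returns a ranking of value at least $\sum_ip_i\theta_i-\varepsilon/2\ge V^*-\varepsilon$. ∎

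Theorem 7 is tight up to logarithms. If $S_i=O$ for all $i$ and the returns do not depend on $i$, the OOIs are exact and the junction is an $m$-armed bandit. For small $\varepsilon$ and a small constant $\delta$, finding an $\varepsilon$-optimal arm takes $\Omega(m/\varepsilon^2)$ samples in the worst case (Mannor and Tsitsiklis 2004).

## 5 Conclusion and Future Work

For one top-level decision over fixed options and OOIs, the small size of a memoryless policy yields nearly linear sample complexity when the OOIs are exact and resets are available. This guarantee is not robust. A design error of any fixed fraction of the target accuracy can force $\Theta(m^2/\varepsilon^2)$ episodes, whatever the learning algorithm. Showing the previous option to the policy then lowers the worst-case cost by a polynomial factor. These are worst-case statements, and they do not contradict the comparisons with recurrent networks reported by Steckelmacher et al.

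Three questions remain open. We do not know whether the exponent $3/2$ of Theorem 4 is optimal over all OOIs, as our only lower bound for that problem is linear. We do not know whether Theorem 7 holds without resets. Finally, our upper bounds need further assumptions to extend to sequences of decisions, since two successive decisions already contain a bandit whose $m^2$ arms are pairs of options. Finding natural assumptions of this kind would carry the results over to long repetitive tasks.
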